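# A short proof of the 2√n bound for Dinitz's algorithm in simple networks

Claude

*Autonomous unpublished manuscript*

**1.** This note concerns integral flow networks that are *simple*: at every node other than the source and the sink, the total incoming capacity or the total outgoing capacity is at most one. Karzanov [1, Theorem 1] proved that Dinitz's algorithm [2] performs at most 2√n phases in such a network, and hence finds a maximum flow in O(p√n) time. Here n is the number of nodes and p is the number of arcs. The order √n was obtained independently by Hopcroft and Karp [3] for bipartite matching, and by Even and Tarjan [4] for networks.

We prove Karzanov's theorem, with the same constant, by following a single nonnegative number through the run. If there are k phases, this number is at most n − 2 halfway through, and every later augmentation lowers it by exactly ⌊k/2⌋. The proof does not compare the current flow with a maximum one, decompose a flow into paths, or select a layer or a cut.

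Part 2 fixes the terminology. Part 3 contains the whole proof, followed by a comparison with earlier proofs and the sources of the ideas used. Part 4 shows that the same number also gives the other phase bounds of [1], for unit-capacity networks and for layered unit-capacity networks.

**2.** A *network* is a directed graph without loops or isolated nodes, with a source s, a sink t ≠ s, and positive integer arc capacities. Nodes other than s and t are called *inner*. Paths are directed and repeat no node. The *length* of a path is its number of arcs, and the distance to an unreachable node is ∞.

We regard an arc of capacity c as c parallel arcs of capacity one, although p always counts the arcs of the input. A network is then simple if and only if

(S) *every inner node has at most one incoming arc or at most one outgoing arc.*

The standard networks for bipartite matching and for minimum node separators satisfy (S). The latter use infinite capacities. In a simple network these may be allowed on any arc that does not go directly from s to t: such an arc has infinitely many copies, and nothing in part 3 changes.

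**3.** We first describe the algorithm. With the convention above, sending one unit of flow along an s–t path of the residual network amounts to *reversing* the arcs of that path. A reversal preserves the indegree and the outdegree of every inner node. So if (S) holds at the start, it holds throughout.

A *phase* chooses an inclusion-wise maximal family of arc-disjoint shortest s–t paths in the current graph and reverses them one after another. Such a family is an integral blocking flow in the subgraph of shortest paths, which is called a "manual" in [1]. Thus phases and manuals correspond one to one. Phases are performed as long as an s–t path exists. When none is left, the flow is maximum by the augmenting path criterion of Ford and Fulkerson [5].

In a unit-capacity network a phase takes O(p) time, by the usual procedure. Compute the distances from s, and search depth-first along the arcs on which the distance increases. Discard an arc on retreating along it. On reaching t, record the path, discard its arcs and restart from s. Each arc is handled O(1) times.

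The same time bound holds in a simple network. A phase with paths of length one just saturates the arcs from s to t. In any other phase each arc of a shortest path has an inner end. By (S), arc-disjoint paths share no inner node, so the search needs only one copy of each residual arc.

It remains to count the phases. The first lemma is due to Dinitz, and we include its standard proof.

**Lemma 1.** *Every phase increases the distance from s to t.*

*Proof.* Let d be the distance from s before the phase. After the phase, d increases by at most one along each untouched arc and decreases along each reversed arc. Hence an s–t path of length at most d(t) could use only untouched arcs. It would be an old shortest path arc-disjoint from the chosen family, contrary to maximality. ∎

Give the nodes arbitrary real *heights* h(x). The *ascent* of an arc xy is max{h(y) − h(x), 0}. Let A ≥ 0 be the total ascent of all arcs of the current graph.

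**Lemma 2.** *With the heights fixed and A finite, reversing an s–t path lowers A by exactly h(t) − h(s).*

*Proof.* The ascent of xy minus the ascent of yx is h(y) − h(x). Sum this along the path. ∎

**Theorem 1.** *In a simple network with n nodes, the number k of phases satisfies ⌊k²/4⌋ ≤ n − 2. In particular, k < 2√n.*

*Proof.* Put j = ⌊k/2⌋ and consider the graph after j phases. By Lemma 1, every s–t path in it has at least j inner nodes.

Using (S), let each inner node put one token on its only incoming arc or on its only outgoing arc. (A node that has no such arc lies on no s–t path and puts no token.) An s–t path collects the token of each of its inner nodes, so it carries at least j tokens.

Let h(x) be the least number of tokens on a path from s to x, or j if that number exceeds j or there is no such path. Then h(s) = 0 and h(t) = j. By the triangle inequality, the ascent of an arc is at most the number of tokens on it. Hence A ≤ n − 2.

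Keep these heights until the end of the run. By Lemma 2, each of the remaining k − j phases lowers A by at least j. Since A stays nonnegative,

⌊k²/4⌋ = j(k − j) ≤ n − 2. ∎

It follows that the algorithm finds a maximum flow in a simple network in O(p√n) time.

**Remark.** I know of two earlier ways to prove Theorem 1. Both are already short, and both use Lemma 1 and the persistence of (S), as we do. The difference lies in how the remaining phases are bounded.

(a) The *decomposition proof* is that of [1, 4], and of [3] for matchings. It shows that the residual network carries an integral flow whose value is the maximum value minus the current one. It then applies the flow decomposition theorem and shows that the resulting paths have disjoint interiors. Finally it counts their nodes.

(b) The *cut proof*, which I know from Wayne's lecture slides [6], partitions the residual network into distance layers and finds a small layer by averaging. It splits that layer according to the two alternatives in (S) to obtain a cut, and checks by cases that few arcs leave the cut. Finally it bounds the missing flow by the capacity of the cut.

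In the proof above, either sequence of steps is replaced by one definition of heights, the triangle inequality and a telescoping sum. The two alternatives in (S) are never distinguished, and the only paths in play after time j are the ones the algorithm reverses. The inequality obtained also follows from (a) or (b), so the contribution is the shorter derivation.

The ingredients have precedents. The description of phases by path reversals is used by Schrijver [7, Chapter 9]. The quantity A is the objective function of the linear programming dual of maximum flow, and Lemma 2 is weak duality taken one path at a time. Bounding the residual flow by "volume divided by distance", for a length function that may vanish on some arcs, is central to the work of Goldberg and Rao [8], and the tokens form such a length function. Li [9] tracks a different energy of node potentials under path reversals, for a different algorithm. Finally, our A equals the sum, over r = 0, …, j − 1, of the number of arcs leaving {x : h(x) ≤ r}. The closest earlier proof is therefore (b), and the tokens remove the need to construct, examine and choose among these cuts.

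**4.** We turn to networks with all capacities equal to one, no longer assuming (S). Lemmas 1 and 2 still apply. If 0 ≤ j ≤ k and h(t) ≥ h(s), then the total ascent after j phases satisfies

(k − j)(h(t) − h(s)) ≤ A.  (1)

Only the heights have to be chosen. The first choice is the argument of [1, 4] in the present notation.

**Theorem 2.** *If any two nodes of a unit-capacity network are joined by at most μ arcs, counting both directions, then k < 2(μn²)^{1/3}.*

*Proof.* Reversals preserve the hypothesis. Put j = ⌊(μn²)^{1/3}⌋. We may assume that k > j. Let O_r be the set of nodes at distance r from s after j phases. The j + 1 numbers |O_r| + |O_{r+1}|, 0 ≤ r ≤ j, sum to at most 2n, so one of them is at most 2n/(j + 1).

For this r, set h = 0 on O_0 ∪ … ∪ O_r and h = 1 elsewhere. Lemma 1 gives h(t) = 1. Only arcs from O_r to O_{r+1} ascend, so (1) yields

k − j ≤ μ|O_r||O_{r+1}| ≤ μn²/(j + 1)² < (μn²)^{1/3}. ∎

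Without parallel arcs we can take μ = 2, and the running time is O(pn^{2/3}). If there are no opposite arcs either, then k < 2n^{2/3}.

Call a network *layered, of length ℓ*, if its nodes have integer levels λ with λ(s) = 0, λ(t) = ℓ and λ(y) = λ(x) + 1 for every arc xy. This is the normal form for layered networks adopted in [1].

**Theorem 3.** *In a layered unit-capacity network of length ℓ with maximum flow value m ≥ 1, one has k < 2√(ℓm).*

*Proof.* Put j = ⌊k/2⌋ < k, and let d be the distance from s after j phases. At all times λ changes by ±1 along every arc, so the length of every s–t path has the parity of ℓ. Lemma 1 therefore gives d(t) ≥ ℓ + 2j.

Set h = min{j, (d − λ)/2}, so that h(s) = 0 and h(t) = j. An arc in its original direction has ascent zero, and an arc in the opposite direction has ascent at most one.

By Lemma 2 with heights λ, each augmentation lowers the number of arcs in their original direction by exactly ℓ. At most m − 1 augmentations have been made, so A ≤ ℓ(m − 1). Now (1) gives ⌊k²/4⌋ ≤ ℓ(m − 1), whence k² < 4ℓm. ∎

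The bound in [1] is 2√(2ℓm), and the factor √2 is saved by the parity observation alone. If the layered network has no parallel arcs, then m ≤ n. Also m ≤ (n/ℓ)², because some two consecutive levels between 0 and ℓ contain at most 2n/ℓ nodes together. Combining these facts with k ≤ m and Theorems 2 and 3, we recover estimate (7) of [1] for such networks:

k ≤ min{ 2√(ℓn), 2n/√ℓ, n²/ℓ², 2n^{2/3} }.
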